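\documentclass[conference]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{cite}

\newcommand{\xor}{\oplus}
\newcommand{\cut}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{defn}{Definition}
\newtheorem{clm}{Claim}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{In-Order Throughput of Multicast with Feedback:\\ Piggybacking Users with Independent Erasures\\ Do Not Compete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source multicasts one ordered packet stream over memoryless erasure channels, with instantaneous feedback and unlimited receiver buffers. We ask which rates of \emph{in-order} delivery the users can sustain together. Suppose that erasures are independent across users and that one primary user is served at its full capacity. We show that any number of secondary users can then each get, simultaneously, the highest rate it could get as the only secondary user. A binary linear code achieves this without ever delaying the primary user. For three users, and any erasure law under which every pattern is possible, we find the entire region of rates. The converses hold for all codes. With independent erasures and distinct success probabilities the three-user region is not convex, and it is strictly smaller than the region for delivery by a single deadline.
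\end{abstract}

\section{Introduction}
\label{sec:intro}

When a stored video or a log of instructions is multicast, all users need the same packets in the same order, but they need not advance at the same speed. A user with a good channel can run ahead. The slower users then overhear packets that they will need only much later, and the source can exploit these packets as side information.

Joshi, Kochman and Wornell \cite{jkw14, jkw15} study this situation for two users with instantaneous feedback. One of their schemes serves a primary user as if it were alone, while a secondary user ``piggybacks'' on it. Whenever the secondary user already has the packet being retransmitted, the source adds to that packet the one that the secondary user requires. Such opportunities are scarce, and a packet added for one secondary user is interference for another. It is therefore natural to ask how much throughput a piggybacking user must give up when others join it. We show that with independent erasures it gives up none.

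The closest earlier work is by Fu, Sadeghi and M\'edard \cite{fsm14}. They adapt the code of \cite{ssm09} to serve many users at different speeds, and estimate its rates using approximations that are exact for the two fastest users. Their subject is the performance of that code, rather than the best rates over all codes. Without feedback, the best rates were determined by Li \cite{li12}.

If delivery is measured at only one deadline, the problem becomes broadcasting with degraded message sets. Its feedback capacity region is found in \cite{gsf12} for three configurations with two or three message sets. In our problem $K$ users give rise to $K$ nested message sets, and one code must meet every deadline. Our code builds on the overhearing sets used for independent messages in \cite{wang12, ggt13}, and on the use of intersections of knowledge spaces in \cite{wh14}.

In Section~\ref{sec:prelim} we prove an outer bound for any number of users and all codes. In Section~\ref{sec:piggy} we show that, for independent erasures and a primary user $U_1$ served at its success probability $p_1$, every other user $U_k$ can simultaneously get the throughput
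\begin{equation}
\tau_k^* = \min\left\{p_1,\ \frac{p_k^2(1-p_1)}{p_1(1-p_k)}\right\},
\label{eqn:star}
\end{equation}
and that none can get more. In Section~\ref{sec:three} we show that the outer bound is tight for three users whenever all erasure patterns have positive probability. The resulting region has a nonlinear constraint, which comes from having to meet every deadline. For users other than the primary, our results concern throughput only, and not the smoothness index of \cite{jkw14}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{System Model}

The source holds packets $s_1,s_2,\ldots$, which are independent and uniform on $\{0,1\}^L$ for some $L\ge1$. There are $K\geq 2$ users $U_1,\ldots,U_K$ with unlimited buffers. In slot $t$ the source sends an $L$-bit packet $X_t$. It is received by a set $R_t$ of users and erased for the rest. The sets $R_t$ are i.i.d.\ and independent of the stream. For a nonempty set $S$ of users let
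\[
p_S=\Pr(R_t\cap S\neq\emptyset).
\]
We write $p_k$, $p_{1k}$ and so on for small sets, assume $0<p_k<1$, and put $q_k=1-p_k$. Erasures may be correlated across users unless we call them independent.

A code chooses $X_t$ as an arbitrary function of the stream, the feedback $R_1,\ldots,R_{t-1}$ and an independent random seed. The users know the seed and the past reception sets. In our linear codes they use this knowledge only to compute the coding coefficients, and as usual we ignore the overhead of conveying it.

\subsection{Performance Metric}

Following \cite{jkw14}, the \emph{required packet} of $U_k$ is the first packet that it has not decoded, and $r_k(n)$ is its index after $n$ slots. Throughput is the growth rate of $r_k(n)$. The next definition extends this to codes that may make errors.

\begin{defn}[Throughput Region]
A vector $(\tau_1,\ldots,\tau_K)\ge0$ is achievable if there is one code with the following property. For all $k$ and $\epsilon>0$, user $U_k$ can recover the first $\lfloor(\tau_k-\epsilon)n\rfloor$ packets after $n$ slots, with error probability tending to zero as $n\to\infty$. The throughput region is the set of achievable vectors.
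\end{defn}

Throughput is not the same as the rate of innovative receptions. If a user falls linearly behind the leader, a constant fraction of what it has received can be waiting in its buffer at all times.

\subsection{Limits on All Codes}

\begin{thm}[Outer Bound]
\label{thm:outer}
Let $\tau_1\ge\cdots\ge\tau_K$ be achievable. For each nonempty set $S$ of users with positive throughput, define by induction on $i=\min S$
\begin{equation}
b_S=\frac{\tau_i}{p_S}+\sum_{j=1}^{i-1}\left(\frac{\tau_i}{\tau_{j+1}}-\frac{\tau_i}{\tau_j}\right)\max_{l\le j}b_{S\cup\{l\}}.
\label{eqn:b}
\end{equation}
Then $b_S\le1$.
\end{thm}

The proof lets groups of users pool their receptions, as in \cite{ol84, wang12, ggt13}. In the spirit of \cite{li12}, it conditions on prefixes of the stream and averages over time scales. The new step is to enlarge $S$ by a different user in each interval of time.

\begin{proof}
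Measure entropy in units of $L$ bits. Let $Z$ consist of the seed and all reception sets. Let $Y_S^t$ be the packets received by members of $S$ in the first $t$ slots, and let $s^x=(s_1,\ldots,s_{\lfloor x\rfloor})$. For real $x,n\ge0$ define
\[
F_S(x,n)=\sum_{t\le n}H(X_t\mid Y_S^{t-1},s^x,Z),
\]
and let $G_S(n)=F_S(0,n)$. Each summand lies in $[0,1]$ and cannot increase when $S$ is enlarged.

The set $R_t$ is independent of the stream, the seed and the earlier reception sets. The chain rule therefore gives $H(Y_S^n\mid s^x,Z)=p_SF_S(x,n)$, and so
\[
I(s^x;Y_S^n\mid Z)=p_S\big(G_S(n)-F_S(x,n)\big).
\]
If $x\le\tau_{\min S}\,n$, the left side is $x-o(n)$ by Fano's inequality. For such $x$,
\begin{equation}
F_S(x,n)=G_S(n)-x/p_S+o(n).
\label{eqn:fano}
\end{equation}

Fix $S$ with $i=\min S$. Put $x=\tau_in$ and $n_j=x/\tau_j$, so that $n_1\le\cdots\le n_i=n$. Let $S_j$ be a set $S\cup\{l\}$ attaining the $j$th maximum in \eqref{eqn:b}. Enlarging $S$ to $S_j$ in the slots $n_j<t\le n_{j+1}$ gives
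\[
F_S(x,n)\ge\sum_{j<i}\big[F_{S_j}(x,n_{j+1})-F_{S_j}(x,n_j)\big].
\]
Since $x\le\tau_ln_j$ for $l\le j$, equation \eqref{eqn:fano} applies to every term here. Thus
\begin{equation}
G_S(n)\ge\frac{\tau_in}{p_S}+\sum_{j<i}\big[G_{S_j}(n_{j+1})-G_{S_j}(n_j)\big]-o(n).
\label{eqn:G}
\end{equation}

Choose a sequence $N\to\infty$ along which
\[
\frac1{\ln N}\int_1^N G_S(n)\,\frac{dn}{n^2}
\]
converges for every $S$, and call the limit $g_S\in[0,1]$. For a constant $c\in(0,1]$, the same average of $G_S(cn)$ converges to $cg_S$, by a change of variables and $0\le G_S(n)\le n$. Averaging \eqref{eqn:G} yields
\[
g_S\ge\frac{\tau_i}{p_S}+\sum_{j<i}\left(\frac{\tau_i}{\tau_{j+1}}-\frac{\tau_i}{\tau_j}\right)g_{S_j}.
\]
The coefficients are nonnegative, so induction on $i$ gives $b_S\le g_S\le1$.
\end{proof}

Lowering a throughput preserves achievability, so the theorem applies to any subset of the users. For a pair it gives the familiar bound for two degraded message sets,
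\begin{equation}
\frac{\tau_k}{p_k}+\frac{\tau_l-\tau_k}{p_{lk}}\le1\qquad\text{if }\tau_l\ge\tau_k.
\label{eqn:pair}
\end{equation}
In particular $(p_1,p_2)$ is not achievable when $p_1>p_2$. The value $\tau_2=p_2$ reported for this case in \cite{jkw14} is the rate of innovative receptions, and the in-order rate is smaller.

\section{Any Number of Piggybacking Users}
\label{sec:piggy}

In this section $U_1$ is the primary user and the others are secondary. We first describe and analyze a code for target throughputs $0<\tau_k\le\tau_1\le p_1$, assuming only that every erasure pattern has positive probability. We then specialize to independent erasures and $\tau_1=p_1$.

\subsection{Coding Scheme}

We identify an XOR of packets with its coefficient vector over $\mathbb F_2$. Its \emph{degree} is the largest index that it involves. Let $P_m$ be the span of $s_1,\ldots,s_m$, and let $V_k(t)$ be the span of the vectors received by $U_k$ before slot $t$.

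Each slot is declared \emph{active} independently with probability $\tau_1/p_1$. Time is divided into \emph{rounds}, and a round ends when $U_1$ receives an active slot. Let $j(t)$ be the index of the round containing slot $t$. A secondary user becomes a \emph{holder} for the rest of a round once it receives an active slot of that round. Let $A_j$ be the set of holders at the end of round $j$.

\begin{defn}[Horizon]
Let $u(t)=t-t^{3/4}$. The horizon of a secondary user $U_k$ is
\[
D_k(t)=\min\{\lfloor\tau_ku(t)\rfloor,\ j(t)-1\}.
\]
Let $W_k(t)=V_k(t)+P_{D_k(t)}$, and let $W_T(t)=\bigcap_{k\in T}W_k(t)$ for a nonempty set $T$ of secondary users.
\end{defn}

The horizon starts at zero and grows by at most one per slot. The space $W_k(t)$ only grows. It consists of the vectors that $U_k$ can reduce to an equation in the packets within its horizon.

\begin{defn}[Intersection Code]
\label{defn:code}
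The label $T_t$ of an active slot $t$ is the set of holders at its start. The label of an inactive slot is $\{2,\ldots,K\}$. If $T_t$ is empty, the source sends $s_{j(t)}$. Otherwise it sends a uniformly random element of $W_{T_t}(t)$, conditioned on having degree $j(t)$ if the slot is active.
\end{defn}

Unlike the codes of \cite{jkw14, fsm14}, this code is not confined to the users' required packets. Fig.~\ref{fig:eg} shows why that helps.

\begin{figure}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Label & Sent & $U_1$ & $U_2$ & $U_3$\\
\hline
$\emptyset$ & $s_9$ & $\times$ & $s_9$ & $s_9$\\
$\{2,3\}$ & $s_9\xor s_6\xor s_2$ & $s_9$ & $s_6$ & $s_2$\\
\hline
\end{tabular}
\caption{One possible round, with the packets decoded in each slot. Initially $U_2$ has $s_1,\ldots,s_4$ and horizon $6$, while $U_3$ has $s_1,s_6$ and horizon $2$. Had the source used the required packet $s_5$ of $U_2$ in place of $s_6$, user $U_3$ could not have decoded $s_2$.}
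\label{fig:eg}
\end{figure}

\begin{clm}[Basic Properties]
\label{clm:basic}
The code is well defined, and the following hold.
\begin{enumerate}
\item[(a)] User $U_1$ has decoded $s_j$ by the end of round $j$.
\item[(b)] After round $j$, each $V_k$ with $k\in A_j$ contains a vector of degree $j$. There is also one vector $z_j$ of degree $j$ that lies in $W_k$ for all $k\in A_j$.
\item[(c)] Given the past, let $\phi$ be a linear functional that is not identically zero on $W_{T_t}(t)$. Then $\Pr(\phi(X_t)=0)\le1/2$.
\end{enumerate}
\end{clm}

\begin{proof}
By induction, all vectors sent up to slot $t$ have degree at most $j(t)$. Suppose that round $j$ has holders, and take the latest slot in which their set grew. The vector sent then has degree $j$. It lies in $W_k$ for each earlier holder by construction, and the new holders received it. So the conditioning in Definition~\ref{defn:code} is always possible, and (b) follows. If $A_j$ is empty we take $z_j=s_j$. Part (a) follows by induction on $j$.

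Part (c) is clear for an inactive slot. In an active slot, $X_t$ is uniform on a coset $z+W'$, where $W_{T_t}(t)=W'\cup(z+W')$. If $\phi$ is nonzero on $W'$, the probability is $1/2$. Otherwise $\phi(z)=1$ and the probability is zero.
\end{proof}

\subsection{Analysis of Packet Decoding}

Fix a secondary user $U_k$. A packet that $U_k$ misses may be heard by other users. It then lies in more of the spaces $W_l$, and can be reused in slots with larger labels. The following cuts describe the possible bottlenecks in this process.

\begin{defn}[Cuts, Gaps and Checks]
A cut $\cut$ is a nonempty family of subsets of $\{2,\ldots,K\}\setminus\{k\}$ that is closed under taking subsets. Round $j$ is a $\cut$-gap if $A_j\in\cut$. Slot $t$ is a $\cut$-check if $k\in T_t$, $T_t\setminus\{k\}\in\cut$, and
\[
(T_t\setminus\{k\})\cup(R_t\setminus\{1\})\notin\cut.
\]
Let $\mu(\cut)$ be the probability that a round is a $\cut$-gap, and let $\nu(\cut)$ be the long-run fraction of slots that are $\cut$-checks.
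\end{defn}

No set containing $k$ belongs to a cut. Hence $U_k$ is not a holder in a gap, and the displayed condition holds whenever $U_k$ receives the slot. Every cut contains $\emptyset$, so $\mu(\cut)>0$.

\begin{clm}[Cut Condition]
\label{clm:cut}
If $\tau_k\mu(\cut)\le\nu(\cut)$ for every cut $\cut$, then $\liminf r_k(n)/n\ge\tau_k$ almost surely.
\end{clm}

The proof is a union bound over cuts, as in \cite{dana06}, with cuts that are allowed to change over time.

\begin{proof}
Condition on the reception sets and on which slots are active. This fixes all labels and horizons, and leaves only the random choices of the $X_t$. The rounds are i.i.d.\ and have geometric lengths. By the law of the iterated logarithm, we may therefore assume the following for every cut:
\begin{itemize}
\item the first $m$ rounds contain $\mu(\cut)m+O(m^{2/3})$ gaps;
\item the first $t$ slots contain $\nu(\cut)t+O(t^{2/3})$ checks;
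\item $j(t)=\tau_1t+O(t^{2/3})$, and so $D_k(t)=\tau_ku(t)+O(1)$.
\end{itemize}

Fix $\epsilon\in(0,1)$, a slot $n$, and $1\le i\le D_k(\lfloor(1-\epsilon)n\rfloor)$. We bound the probability that $s_i$ is the required packet of $U_k$ at the start of slot $n$. Let $t_0\le(1-\epsilon)n$ be the first slot with $D_k(t_0)=i$.

\emph{Candidates.} For $t\ge t_0$, let $\phi$ be a linear functional on $W_k(t)$ with $\phi(s_i)=1$. Its \emph{profile} at time $t$ is the family of sets $B\subseteq\{2,\ldots,K\}\setminus\{k\}$ for which $\phi$ is not identically zero on $W_{B\cup\{k\}}(t)$. Its profiles at earlier times are defined by restriction. A profile is a cut, and profiles can only grow with time.

Fix a nondecreasing sequence of cuts $\cut_{t_0},\ldots,\cut_n$. There are at most $(n+1)^{2^K}$ such sequences. Call $\phi$ a \emph{candidate at time $t$} if it vanishes on $V_k(t)+P_{i-1}$ and has profile $\cut_{t'}$ at every time $t'\in[t_0,t]$. If $s_i$ is required at the start of slot $n$, then $P_{i-1}\subseteq V_k(n)$ and $s_i\notin V_k(n)$. In that case some sequence of cuts has a candidate at time $n$.

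A candidate at time $t$ is determined by its values on $P_{D_k(t)}$, so there is at most one at time $t_0$. Every candidate at time $t+1$ extends a candidate $\phi$ at time $t$. We count these extensions.

\emph{Doubling.} If the horizon does not move, $\phi$ has at most one extension. If it moves to $m$, then $\phi$ has at most two. Suppose moreover that round $m$, which is over by then, is not a $\cut_{t+1}$-gap. If $k\in A_m$, every extension vanishes on a vector of degree $m$ in $V_k(t+1)$. If $k\notin A_m$, every extension vanishes on $W_{A_m\cup\{k\}}(t+1)$, which contains $z_m$. In both cases the value at $s_m$ is forced, and there is at most one extension.

\emph{Halving.} Suppose that $\cut_{t+1}=\cut_t$ and that slot $t$ is a $\cut_t$-check. Then $\phi$ is nonzero on $W_{T_t}(t)$, so $\phi(X_t)=0$ has probability at most $1/2$ by Claim~\ref{clm:basic}(c). However, every extension must vanish on $X_t$. If $k\in R_t$, this is because $X_t\in V_k(t+1)$. Otherwise it is because $X_t\in W_{B\cup\{k\}}(t+1)$ for the set $B=(T_t\setminus\{k\})\cup(R_t\setminus\{1\})$, which is not in $\cut_{t+1}$.

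\emph{Counting.} The expected number of candidates at time $n$ is thus at most $2^\Delta$, where $\Delta$ is the number of doubling steps minus the number of halving steps. The sequence of cuts has at most $2^K$ constant stretches. A stretch from $t'$ to $t''$ with cut $\cut$ contributes, up to $O(n^{2/3})$,
\begin{align*}
&\tau_k\mu(\cut)\big(u(t'')-u(t')\big)-\nu(\cut)(t''-t')\\
&\qquad\le-\nu(\cut)\big((t'')^{3/4}-(t')^{3/4}\big).
\end{align*}
All the $\nu(\cut)$ are positive and $t_0\le(1-\epsilon)n$. Hence $\Delta\le-cn^{3/4}+O(n^{2/3})$ for some $c>0$, uniformly in $i$ and in the sequence of cuts.

After a union bound over $i$ and the sequences, these probabilities are still summable in $n$. The Borel--Cantelli lemma gives $\liminf r_k(n)/n\ge(1-\epsilon)\tau_k$, and $\epsilon$ was arbitrary.
\end{proof}

\subsection{Throughputs of the Secondary Users}

The number of cuts is doubly exponential in $K$. With independent erasures, one correlation inequality shows that the tightest of them is the cut that ignores the other secondary users.

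\begin{thm}[No Competition]
\label{thm:piggy}
Let the erasures be independent across the $K$ users. Then $(p_1,\tau_2,\ldots,\tau_K)$ is achievable if and only if $\tau_k\le\tau_k^*$ for all $k\ge2$, with $\tau_k^*$ given by \eqref{eqn:star}. The intersection code achieves all the $\tau_k^*$ at once, and $U_1$ decodes its required packet in every slot that it receives.
\end{thm}

\begin{proof}
If $\tau_k>p_1$, then \eqref{eqn:pair} gives $1+(\tau_k-p_1)/p_{1k}\le1$, which is false. If $\tau_k\le p_1$, substitute $p_{1k}-p_k=p_1q_k$ and $p_{1k}-p_1=p_kq_1$ into \eqref{eqn:pair} to get $\tau_k\le p_k^2q_1/(p_1q_k)$. This proves the converse.

Now run the code with $\tau_1=p_1$ and $\tau_k=\tau_k^*$. All slots are active, so Claim~\ref{clm:basic}(a) gives the statement about $U_1$. Fix $k\ge2$ and a cut $\cut$. Let $B_m$ be the set of users other than $U_1$ and $U_k$ that receive at least one of $m$ given slots, and put $f_m=\Pr(B_m\in\cut)$. Since $\cut$ is closed under taking subsets, $f_m$ is nonincreasing. The length $\ell$ of a round has $\Pr(\ell=m)=p_1q_1^{m-1}$, and by independence
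\[
\mu(\cut)=\E[q_k^{\ell}f_{\ell}].
\]

Rounds occur at rate $p_1$. A round has an $(m+1)$st slot with probability $q_1^m$, and $U_k$ is then a holder with probability $1-q_k^m$. Given this, the slot is a check with probability $f_m-q_kf_{m+1}$. Collecting the coefficients of each $f_m$, we get
\begin{align}
\nu(\cut)&=p_1\sum_{m\ge1}q_1^m(1-q_k^m)(f_m-q_kf_{m+1})\nonumber\\
&=\sum_{m\ge1}p_1q_1^{m-1}\big(p_1q_k^m-(p_1-p_k)\big)f_m\nonumber\\
&=p_1\mu(\cut)-(p_1-p_k)\,\E[f_\ell].
\label{eqn:nu}
\end{align}
If $p_k\ge p_1$, this is at least $p_1\mu(\cut)=\tau_k^*\mu(\cut)$.

Suppose $p_k<p_1$. Both $q_k^m$ and $f_m$ are nonincreasing in $m$, so Chebyshev's association inequality gives
\[
\mu(\cut)\ge\E[q_k^\ell]\,\E[f_\ell]=\frac{p_1q_k}{p_{1k}}\,\E[f_\ell].
\]
Insert this in \eqref{eqn:nu} and use the identity $(p_1-p_k)p_{1k}=p_1^2q_k-p_k^2q_1$. We obtain
\[
\nu(\cut)\ge\left(p_1-\frac{(p_1-p_k)p_{1k}}{p_1q_k}\right)\mu(\cut)=\tau_k^*\mu(\cut).
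\]
Claim~\ref{clm:cut} completes the proof.
\end{proof}

For example, with success probabilities $(0.8,0.6,0.4,0.2)$ and the first user as primary, the optimal throughputs are $(4/5,\,9/40,\,1/15,\,1/80)$. They stay the same however many users with independent erasures are added. Once the top user in a priority order has been served at capacity, the rest of the order has no effect on the optimal throughputs.

Independence cannot be dropped. Let $p_1>p_2>p_3$, let $U_3$ receive only slots that $U_2$ receives, and let this pair be independent of $U_1$. Then $p_{23}=p_2$ and $p_{123}=p_{12}$. At $(\tau_1,\tau_2)=(p_1,\tau_2^*)$ we therefore have $b_{23}=b_2=1$. If $\tau_3=\rho\tau_2$ with $0<\rho\le1$, then \eqref{eqn:b} gives
\[
b_3\ge1-\rho+\rho\left(\frac{\tau_2}{p_3}+\frac{\tau_1-\tau_2}{p_{13}}\right)>1-\rho+\rho b_2=1.
\]
So in this case serving $U_2$ optimally forces $\tau_3=0$.

\section{General Trade-offs for Three Users}
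\label{sec:three}

We now drop the requirement that some user is served at capacity. Users are numbered by throughput, and their success probabilities may be in any order.

\subsection{The Throughput Region}

\begin{thm}[Three-User Region]
\label{thm:three}
Let $K=3$, and let all eight erasure patterns have positive probability. Let $\tau_1\ge\tau_2\ge\tau_3\ge0$ with $\tau_2>0$, and put $\rho=\tau_3/\tau_2$. This vector is achievable if and only if $\tau_1\le p_1$,
\begin{equation}
\frac{\tau_k}{p_k}+\frac{\tau_1-\tau_k}{p_{1k}}\le1\quad\text{for }k=2,3,
\label{eqn:lin}
\end{equation}
and
\begin{equation}
\frac{\tau_3}{p_3}+\frac{\tau_2-\tau_3}{p_{23}}+(\tau_1-\tau_2)\left(\frac{\rho}{p_{13}}+\frac{1-\rho}{p_{123}}\right)\le1.
\label{eqn:nonlin}
\end{equation}
Binary linear codes achieve all these vectors.
\end{thm}

\begin{proof}
If $\tau_3=0$, then $\tau_1\le p_1$ and the case $k=2$ of \eqref{eqn:lin} are necessary by Theorem~\ref{thm:outer}. They imply the other two inequalities strictly, so $\tau_3$ can be raised slightly. We may thus assume $\tau_3>0$.

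\emph{Converse.} By \eqref{eqn:b} we have $b_S=\tau_1/p_S$ if $1\in S$, and
\begin{align*}
b_2&=b_{12}+\tau_2(1/p_2-1/p_{12}),\\
b_{23}&=b_{123}+\tau_2(1/p_{23}-1/p_{123}),\\
b_3&=\tau_3(1/p_3-1/p_{13})+\rho b_{13}\\
&\quad+(1-\rho)\max\{b_{13},b_{23}\}.
\end{align*}
The conditions of the theorem say exactly that $b_1,b_2,b_3\le1$, so they are necessary. Assume from now on that they hold.

\emph{Code.} Consider the intersection code and a nonempty $S\subseteq\{2,3\}$. In each round, look at the first active slot received by a member of $S\cup\{1\}$. This shows that a fraction $b_{S\cup\{1\}}$ of all slots have labels disjoint from $S$, and that
\[
\Pr(A_j\cap S=\emptyset)=1-p_S/p_{S\cup\{1\}}.
\]
Thus the label $\{2\}$ has frequency $b_{13}-b_{123}$, and the label $\{2,3\}$ has frequency $\lambda=1-b_{12}-b_{13}+b_{123}>0$.

Let $\beta=\max\{b_{23}-b_{13},0\}$. Since $p_{123}-p_{23}\le p_{12}-p_2$ and $p_{23}p_{123}\ge p_2p_{12}$,
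\[
b_{23}-b_{123}\le b_2-b_{12}\le1-b_{12}.
\]
Hence $\beta\le\lambda$. We \emph{widen} each slot with label $\{2,3\}$ independently with probability $\beta/\lambda$. In a widened slot the source applies Definition~\ref{defn:code} with the larger space $V_3(t)+P_{D_2(t)}$ in place of $W_3(t)$.

The set of holders never grows in a widened slot, so Claim~\ref{clm:basic}(a) and (b) remain true. In particular $U_1$ gets throughput $\tau_1$. Below we also condition on which slots are widened.

\emph{User $U_2$.} In a widened slot $X_t\in W_2(t)$, and the law of $X_t$ is unchanged by adding $s_i$ for any $i\le D_2(t)$. So every candidate in the proof of Claim~\ref{clm:cut} vanishes on $X_t$ with probability $1/2$. That proof therefore applies when widened slots are counted as having label $\{2\}$. There are two cuts. For $\cut=\{\emptyset\}$,
\[
\nu=p_{23}(b_{13}-b_{123}+\beta)\ge p_{23}(b_{23}-b_{123})=\tau_2\mu.
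\]
For $\cut=\{\emptyset,\{3\}\}$,
\[
\nu=p_2(1-b_{12})\ge p_2(b_2-b_{12})=\tau_2\mu.
\]
Hence $U_2$ gets throughput $\tau_2$.

\emph{User $U_3$.} The unwidened slots whose label contains $3$ have frequency $\gamma=1-b_{13}-\beta$. This is positive because $b_{13}<b_1\le1$ and $b_{23}<b_2\le1$. The condition $b_3\le1$ can be written as
\begin{equation}
p_3\left(\frac{\beta}{\tau_2}+\frac{\gamma}{\tau_3}\right)\ge1-\frac{p_3}{p_{13}}.
\label{eqn:u3}
\end{equation}

Fix $\epsilon$, $n$ and $1\le i\le D_3(\lfloor(1-\epsilon)n\rfloor)$. Put $M=D_3(n)$ and $D'(t)=\min\{D_2(t),M\}$. We repeat the counting in Claim~\ref{clm:cut}, without profiles, starting from the first slot with $D_2(t)=i$. A candidate at time $t$ is now a linear functional on $V_3(t)+P_{D'(t)}$ that vanishes on $V_3(t)+P_{i-1}$ and equals $1$ at $s_i$. There is at most one initially. If $s_i$ is required at the start of slot $n$, there is one at time $n$.

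A candidate has at most two extensions. It can have two only when $D'$ moves to an index $m$ with $3\notin A_m$. The number of such steps is
\[
(M-i)(1-p_3/p_{13})+O(n^{2/3}).
\]
Now consider the slots $t<n$ that $U_3$ receives and that are either
\begin{itemize}
\item widened, with $i\le D_2(t)\le M$; or
\item unwidened, with $3\in T_t$ and $i\le D_3(t)$.
\end{itemize}
In both cases $X_t\in V_3(t)+P_{D'(t)}$, and its law is unchanged by adding $s_i$. A candidate can be extended only if it vanishes on $X_t$, which has probability $1/2$.

Recall that $D_k(t)=\tau_k(t-t^{3/4})+O(1)$. The first range of times thus has length at least $(M-i)/\tau_2-O(1)$. The second has length at least $(M-i)/\tau_3+cn^{3/4}-O(1)$, where $c=1-(1-\epsilon)^{3/4}$. So the number of halving steps is at least
\[
(M-i)\,p_3\left(\frac\beta{\tau_2}+\frac\gamma{\tau_3}\right)+cp_3\gamma n^{3/4}-O(n^{2/3}).
\]
By \eqref{eqn:u3}, the expected number of candidates at time $n$ is at most $2^{-cp_3\gamma n^{3/4}+O(n^{2/3})}$. A union bound over $i$ and the Borel--Cantelli lemma show that $U_3$ gets throughput $\tau_3$.
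\end{proof}

\subsection{Time-sharing Can Fail}

For two users, intermediate operating points are obtained in \cite{jkw14} by alternating between codes. With three users such points may be out of reach of every code.

\begin{cor}[Non-convexity]
For three users with independent erasures and $p_1>p_2>p_3$, the throughput region is not convex.
\end{cor}

\begin{proof}
Fix $\tau_2=v\in(p_3,p_2)$ and let $\tau_1=v+y$. Then \eqref{eqn:nonlin} reads $\tau_3\le\psi(y)$, where
\[
\psi(y)=\frac{1-v/p_{23}-y/p_{123}}{1/p_3-1/p_{23}+(y/v)(1/p_{13}-1/p_{123})}.
\]
We have $0<\psi(0)<v$. At $(v,v,\psi(0))$ the other constraints are strict, because $v<p_2<p_1$ and $p_{13}>p_{23}$. So $(v+y,v,\psi(y))$ is achievable for all small $y\ge0$.

For these $y$, the numerator of $\psi$ is positive, affine and decreasing, and the denominator is positive, affine and increasing. Hence $\psi$ is strictly convex, and the midpoint of any two of these points violates \eqref{eqn:nonlin}.
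\end{proof}

If the code may be designed for one known deadline, the set of feasible vectors with $\tau_1\ge\tau_2\ge\tau_3$ is the capacity region for three degraded message sets. That region contains every achievable vector in this order, and it is convex because block codes can be concatenated. It therefore contains the midpoints above. In the setting of the corollary, delivering in order at all times is strictly harder than delivering by any single deadline.

\section{Concluding Remarks}
\label{sec:conclu}

We have studied the speeds at which several users can advance through one ordered stream when the source has instantaneous feedback. With independent erasures and a primary user served at capacity, each secondary user can attain its two-user optimum regardless of the others. For three users with all erasure patterns possible we have found the whole throughput region, which need not be convex.

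The results are asymptotic for fixed $K$, and the error terms in our analysis grow at least exponentially with $K$. Finding codes with short transients, and determining how smooth the secondary users' delivery can be at the throughputs $\tau_k^*$, are natural next steps. We also leave open whether Theorem~\ref{thm:outer} gives the whole region for four or more users.

\end{document}
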